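# The Cost of Unknown Principal Components for Error Variance Estimation in Functional Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Wang (2022) estimated the error variance of a functional single index model at the root-$n$ rate when the link has two bounded derivatives. We determine how far this smoothness can be lowered. Let the covariance eigenvalues decay as $j^{-\alpha_0}$ and the slope coefficients be $O(j^{-\alpha_1})$, where $\alpha_0>1$ and $\alpha_1>\alpha_0/2+1$. Assume bounded moments of the standardized scores, a bounded index density, and sub-Gaussian errors. For links with Hölder exponent $s\le 1$, we find the minimax rate with no logarithmic gap. It is $n^{-1/2}$ if and only if
$$s\ \ge\ \frac14+\max\Big\{\frac1{2(\alpha_0+2\alpha_1-1)},\ \frac1{8\alpha_0}\Big\}.$$
The term $1/(8\alpha_0)$ is the cost of not knowing the eigenfunctions. It disappears if the covariance is given, but remains even if the slope is known to be the first eigenfunction. The lower bound uses Gaussian curves, Gaussian errors, and links uniformly close to the identity. We also give the minimax rate with additional unlabeled curves, and prove asymptotic normality above the threshold.

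*Key words and phrases:* Error variance, functional principal component analysis, minimax lower bound, single index models, unlabeled data.

## 1. Introduction

Regression on a functional predictor often begins by estimating its principal components. For the usual targets, this step does not affect the optimal rate. This is so in functional linear models (Hall and Horowitz (2007)) and in functional sliced inverse regression (Chen et al. (2023)). For single index models with an unknown link, Chen, Hall and Müller (2011) obtained polynomial rates, and Balasubramanian, Müller and Sriperumbudur (2022) estimated the direction for Gaussian predictors. Huang and Wang (2022) attained the rates of the linear model with estimated components. Their Theorem 3 also gives a root-$n$ asymptotically normal estimator of the error variance, for twice differentiable links.

Much less smoothness is needed when the regressor is observed. For a scalar regressor and a regression function with Hölder exponent $s$, the threshold for root-$n$ estimation of the variance is $s=1/4$ (Müller, Schick and Wefelmeyer (2003); Wang et al. (2008)). Below it, the rate under random design is $n^{-4s/(4s+1)}$ (Robins et al. (2008); Shen et al. (2020)). Aronow and Lopatto (2026) and Dobriban et al. (2026) study several regressors with rough design densities. These bounds do not account for an unknown index, and the univariate theory leaves open whether $s\ge1/4$ suffices in the functional model.

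We show that it does not, and we find the exact rate. Put $\tau=\alpha_0+2\alpha_1$. Under the conditions in Section 3, the minimax absolute error is of order
$$n^{-1/2}+n^{-\frac{4s(\tau-1)}{(4s+1)(\tau-1)+2}}+n^{-\frac{2s(4\alpha_0-1)}{(4s+1)(2\alpha_0-1)+2}}.\tag{1.1}$$
The second term comes from the unknown coefficients of the slope, and the third from the unknown eigenfunctions. For $s\le1/4$, each exceeds the univariate rate by a power of $n$.

The third term has a simple explanation. From $n$ curves, one learns the component of the first eigenfunction in the $j$th direction to within about $(\lambda_j/n)^{1/2}$, where $\lambda_j$ is the $j$th eigenvalue. This leaves an uncertainty of $\lambda_jn^{-1/2}$ in the index, which is harmless for prediction. A rough link, however, is separated from noise by comparing observations whose indices are much closer than $n^{-1/2}$. At that resolution, polynomially many directions remain undetermined.

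The main difficulty in the lower bound is that the law of the curves changes with the hidden direction. The null hypothesis is then itself a mixture, and the usual second moment calculation (Ingster and Suslina (2003)) does not factorize. We use Gaussian splitting to separate an informative part of each observation from an independent part that blurs the index. We also construct a random link whose marginal law and whose occupation measure on every cell are both fixed. This yields the cancellation needed to avoid logarithmic losses. Moment matching is taken from Wang et al. (2008) and Shen et al. (2020). Rotating the eigenfunctions is standard in lower bounds for principal components (Wahl (2020); Yan and Yao (2026)).

Section 2 constructs an estimator, Section 3 states the bounds, and Section 4 gives examples. All proofs are in the Supplementary Material that follows.

## 2. Methodology

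### 2.1. Model and tuning constants

We observe independent copies $(X_i,Y_i)$, $i\le n$, of
$$Y=\eta(U)+e,\qquad U=\langle X-\mu,\beta\rangle,\qquad\|\beta\|=1.\tag{2.1}$$
Here $X$ is a random element of $L^2[0,1]$ with mean $\mu$ and covariance operator $\Sigma$, and $e$ is independent of $X$ with mean zero and variance $\sigma^2$. Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\Sigma$, with $(\phi_j)$ complete. Write $x_j=\langle X-\mu,\phi_j\rangle$ and $b_j=\langle\beta,\phi_j\rangle$.

We also allow independent unlabeled curves $X_{n+1},\dots,X_N$. The usual setting is $N=n$, and $N=\infty$ means that $\Sigma$ is known. For $0<s\le1$, define
$$\gamma_1=\frac2{\tau-1},\quad\gamma_0=\frac2{2\alpha_0-1},\quad h_1=n^{-2/(1+4s+\gamma_1)},\quad h_0=(n^2N^{\gamma_0/2})^{-1/(1+4s+\gamma_0)},$$
and
$$h=\max(h_0,h_1),\qquad p=n^2h^{1+4s},\qquad r_{n,N}=n^{-1/2}+h^{2s}.\tag{2.2}$$
The number $h$ is a bandwidth and $p$ is a frequency cut-off. If $s>5/12$, the estimator is computed with $s=5/12$.

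### 2.2. Candidate slopes

Form $\lfloor N/4\rfloor$ disjoint pairs $(X,X')$ from the curves with $i>n/2$, which we call training curves. Let $\hat\Sigma$ be the average of $(X-X')\otimes(X-X')/2$ over these pairs, with eigenpairs $(\hat\lambda_j,\hat\phi_j)$. If $N=\infty$, put $\hat\Sigma=\Sigma$.

Set $t=p^{-\alpha_0}$, $A=\lceil\alpha_1\rceil$, $q_j=1+\hat\lambda_j/t$, and $\hat d=\#\{j:q_j>2\}$. Take a maximal $1$-separated subset of the ellipsoid
$$\Big\{y\in\mathbb R^{\hat d}:\ \sum_{j\le\hat d}y_j^2/q_j^{2A+1}\le1\Big\}.\tag{2.3}$$
The candidate set $\mathcal B$ consists of the functions $h\sum_{j\le\hat d}y_j(\hat\lambda_j+t)^{-1/2}\hat\phi_j$, with $y$ in this subset.

### 2.3. The variance estimator

For each $v\in\mathcal B$, form $J$ disjoint groups of $k$ observations, breaking ties by the labels $i$.

* **Dense case, $nh\ge1$.** Let $k=\lceil nh\rceil+1$ and $J=\lfloor n/k\rfloor$. Sort the first $Jk$ observations by $\langle X_i,v\rangle$, and cut the sorted list into consecutive groups.
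* **Sparse case, $nh<1$.** Let $k=2$ and $J=\lfloor n^2h/100\rfloor$. Among the observations with $i\le n/2$, choose $J$ disjoint pairs that minimize the largest gap $|\langle X_i-X_j,v\rangle|$.

The second rule adapts the close pairs of Robins et al. (2008). With $\bar Y_G$ the mean response in group $G$, define
$$S(v)=\frac1{J(k-1)}\sum_G\sum_{i\in G}(Y_i-\bar Y_G)^2,\qquad\hat\sigma^2=\min_{v\in\mathcal B}S(v).\tag{2.4}$$
This estimator uses $(s,\alpha_0,\alpha_1)$ and searches an exponentially large set. Its purpose is to show that the lower bound is sharp.

## 3. Theoretical Properties

Fix $\alpha_0>1$, $\alpha_1>\alpha_0/2+1$, $0<s\le1$, $M\ge8$, and constants $c_r\ge(2r-1)!!$. Let $\mathcal P$ be the class of models (2.1) satisfying the following conditions.

**(C1)** For all $j\ge1$ and integers $r\ge2$,
$$\mathrm Ex_j^{2r}\le c_r\lambda_j^r,\qquad\lambda_j-\lambda_{j+1}\ge M^{-1}j^{-\alpha_0-1},\qquad\lambda_j\le Mj^{-\alpha_0},\qquad|b_j|\le Mj^{-\alpha_1}.$$

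**(C2)** The index $U$ has a density bounded by $M$.

**(C3)** For all $u,v$, $\ |\eta(u)-\eta(v)|\le M\max(|u-v|^s,|u-v|)$.

**(C4)** $\mathrm E\exp(e^2/M)\le2$.

Condition (C1) is condition (A1) of Huang and Wang (2022). We use its spacing requirement only through the consequence $\lambda_j\ge cj^{-\alpha_0}$. Conditions (C2) and (C3) weaken their (A5) and (A6), and their (A8) is not needed. Condition (C4) is stronger than their fourth moment condition, which restricts our upper bounds but not the lower bound.

Below, $c$ and $C$ are positive constants depending only on the constants defining $\mathcal P$. All $O_p$ statements are uniform over $\mathcal P$ and $N\ge n$.

**Theorem 1.** *There is $c>0$ such that, for all large $n$ and all $n\le N\le\infty$,*
$$\inf_{\tilde\sigma^2}\ \sup_{\mathcal P}\ \mathrm P\big(|\tilde\sigma^2-\sigma^2|\ge c\,r_{n,N}\big)\ge\frac25,$$
*where the infimum is over all estimators. The supremum may be restricted to Gaussian errors, centered Gaussian curves with $\lambda_j=j^{-\alpha_0}$, and links with $\sup_u|\eta(u)-u|\le h^s$. It may be restricted further*

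*(a) to a single known covariance, if $h_1\ge h_0$;*

*(b) to models with $\beta=\phi_1$, if $h_0>h_1$.*

In (b), every eigenvalue and every coefficient $b_j$ is known, so the index is uncertain only because the eigenfunctions are.

The upper bound rests on the following property of the candidate set.

**Lemma 1.** *Suppose that (C1) holds and $s\le5/12$. Then $\log|\mathcal B|=O_p(p)$. Moreover, there is a positive multiple $\tilde\beta$ of an element of $\mathcal B$, depending on the data only through the training curves, such that*
$$\langle\tilde\beta-\beta,\Sigma(\tilde\beta-\beta)\rangle+\frac1n\sum_{i\le n}\langle X_i-\mu,\tilde\beta-\beta\rangle^2=O_p(h^2).$$

**Theorem 2.** *Under (C1)–(C4), $\hat\sigma^2-\sigma^2=O_p(r_{n,N})$.*

Thus $r_{n,N}$ is the minimax rate in probability. For inference, let $\hat e_i=Y_i-\bar Y_G$, $i\in G$, be the residuals at a minimizer in (2.4), and let $\hat w$ be the sample variance of the $\hat e_i^2$.

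**Theorem 3.** *Fix a model satisfying (C1)–(C4) with $\mathrm{Var}(e^2)>0$. If $h^{2s}=o(n^{-1/2})$, then*
$$\sqrt n\,(\hat\sigma^2-\sigma^2)/\hat w^{1/2}\ \xrightarrow{d}\ N(0,1).$$

**Corollary 1.** *Under (C1)–(C4), the following hold.*

*(i) If $N=n$, the minimax rate is (1.1). It is of order $n^{-1/2}$ if and only if*
$$s\ge s^*=\frac14+\max\Big\{\frac1{2(\tau-1)},\frac1{8\alpha_0}\Big\}.$$
*The rate condition in Theorem 3 holds for every $s>s^*$.*

*(ii) If $\Sigma$ is known, the last term of (1.1) is absent and the threshold is $1/4+1/\{2(\tau-1)\}$. This is smaller than $s^*$ exactly when $2\alpha_1>3\alpha_0+1$.*

*(iii) In the submodel $\beta=\phi_1$, with $N\asymp n^\nu$ and $1\le\nu<2$, the minimax rate is of order $n^{-1/2}$ if and only if*
$$s\ge\frac{2\alpha_0+1}{4(2\alpha_0-1+\nu)}.$$

Since $\tau>4$, we always have $1/4<s^*<5/12$. With sub-Gaussian errors, the two derivatives in Theorem 3 of Huang and Wang (2022) can therefore be replaced by any Hölder exponent above $s^*$, at the price of changing the estimator. Below $s^*$, no estimator is uniformly root-$n$ consistent.

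## 4. Examples

The simulations of Huang and Wang (2022) use the decay exponents $(\alpha_0,\alpha_1)=(3/2,2)$. Here $s^*=13/36$, whether or not the covariance is known.

Next take $\alpha_0=2$, the exponent of Brownian motion, and $\alpha_1=8$. The threshold is $19/68$ with a known covariance and $5/16$ without it. At $s=1/4$, the respective rates are $n^{-17/36}$ and $n^{-7/16}$.

Finally, take $\alpha_0=2$ and $\beta=\phi_1$. With a known covariance, every $s>1/4$ permits root-$n$ estimation. With $n$ curves the threshold is $5/16$, and with $n^{3/2}$ curves it is still $5/18$.

## Supplementary Material

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### S1. The tuning constants

The quantity $h^{2s}$ decreases in $s$ and is $o(n^{-1/2})$ at $s=5/12$. The class $\mathcal P$ also decreases in $s$. Apart from the parametric lower bound, we may therefore assume $s\le5/12$ throughout.

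The inequalities $h\ge h_1$ and $h\ge h_0$ are equivalent to $h^2\ge p^{1-\tau}$ and $h^2\ge p^{1-2\alpha_0}/N$, respectively. One of them is an equality, so
$$h^2=\max\{p^{1-\tau},\ p^{1-2\alpha_0}/N\}.\tag{S.1}$$
We also have
$$n^c\le p\le n^{1-c},\qquad ph\to0,\qquad nh^2p^{2/5}\le1.\tag{S.2}$$
To check this, note that $p\ge h^{-\gamma_1}\ge1$ and $\gamma_1<2/3$.

If $h=h_1$, then $h\le n^{-3/5}$ and $p=h^{-\gamma_1}\le n^{4/5}$. Hence $ph\le h^{1/3}$ and $nh^2p^{2/5}\le nh^{26/15}\le1$.

If $h=h_0$, then $h^2\le1/(np)$. Substituting in $p=n^2h^{1+4s}$ gives $p\le n^{(3-4s)/(3+4s)}$. Also $ph\le(p/n)^{1/2}$ and $nh^2p^{2/5}\le1$.

In both cases $h\le n^{-1/2}$, so $p\ge n^{\gamma_1/2}$.

### S2. A random link

Let $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 2.** *(i) For each integer $q\ge1$, there is a Lipschitz function $g$ on $\mathbb T$ whose first $q$ moments under the uniform law are those of $N(0,1)$.*

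*(ii) There is a random $2$-Lipschitz map $\Theta:\mathbb R\to\mathbb T$ with three properties. Each $\Theta(u)$ is uniform. Every realization maps Lebesgue measure on each cell $[k,k+1]$, $k\in\mathbb Z$, to the uniform law. The restrictions to cells with $k$ of the same parity are independent.*

*Proof.* (i) Take the Gauss–Hermite rule for $N(0,1)$, with nodes $z_0<\dots<z_q$ and positive weights $w_i$. Let $\pi_0$ be uniform on $[z_0,z_q]$. The Vandermonde system gives numbers $u_i$ such that $\sum u_i\delta_{z_i}$ has the moments of $\pi_0$ of orders $0,\dots,q$. For small $\epsilon>0$,
$$\pi=\sum_i(w_i-\epsilon u_i)\delta_{z_i}+\epsilon\pi_0$$
is a probability measure on $[z_0,z_q]$ with the required moments. Since $\pi\ge\epsilon\pi_0$, its quantile function is Lipschitz. Let $g(\theta)$ be this function evaluated at $2\,\mathrm{dist}(\theta,\mathbb Z)$.

(ii) Let $\Theta(k)$, $k\in\mathbb Z$, be independent and uniform, and let $D_k\in[0,1)$ represent $\Theta(k+1)-\Theta(k)$. On $[k,k+1]$, move forward at speed $2$ for time $D_k/2$, at speed $1$ for time $1-D_k$, and at speed $2$ for time $D_k/2$.

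The path ends at $\Theta(k+1)$. It covers an arc of length $D_k$ twice at speed $2$ and the rest of the circle once at speed $1$, so its occupation measure is uniform. Since $\Theta(k)$ is independent of $D_k$, each $\Theta(u)$ is uniform. Each piece depends only on its two endpoints, which gives the independence. $\square$

**Lemma 3.** *Let $\kappa$ be continuous on $\mathbb T^2$, with $|\kappa|\le\bar\kappa$ and integral zero in each argument. Let $\mu_1,\dots,\mu_n$ be normal laws on $\mathbb R^2$ with arbitrary means. Suppose that their common covariance has equal diagonal entries and eigenvalues $w^2/20$ and $\delta^2/20$, where $1\le w\le2$ and $0\le\delta\le2$. Let $\Theta'$ be an independent copy of $\Theta$. If $n\bar\kappa h$ is sufficiently small, then*
$$\mathrm E\exp\Big\{\sum_{i}\int\kappa\big(\Theta(u/h),\Theta'(v/h)\big)\,\mu_i(du,dv)\Big\}\le\exp\big\{Cn^2\bar\kappa^2h\min(1,h^5/\delta^5)\big\}.$$

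*Proof.* Let $\bar\mu=n^{-1}\sum\mu_i$ and $C_{kl}=[kh,(k+1)h)\times[lh,(l+1)h)$. The exponent on the left is $n\sum_{k,l}H_{kl}$, where
$$H_{kl}=\int_{C_{kl}}\kappa\big(\Theta(u/h),\Theta'(v/h)\big)\,d\bar\mu.$$
The marginal densities of $\bar\mu$ are bounded. Hence all row and column sums of $(|H_{kl}|)$ are at most $C\bar\kappa h$, and the total sum is at most $\bar\kappa$. It follows that
$$\|H\|\le C\bar\kappa h,\qquad\|H\|_F^2\le C\bar\kappa^2h.\tag{S.3}$$

If $\delta>0$, let $f$ be the density of $\bar\mu$. By the occupation property, $H_{kl}$ is unchanged when $f(u,v)$ is replaced by
$$f(u,v)-f(kh,v)-f(u,lh)+f(kh,lh).$$
On $C_{kl}$, this is at most $h\|\partial_1\partial_2f\|_{L^2(C_{kl})}$ in absolute value. By the triangle inequality and Plancherel's identity,
$$\|\partial_1\partial_2f\|_{L^2}^2\le C\int_{\mathbb R^2}|z|^4e^{-(z_1^2+\delta^2z_2^2)/20}\,dz\le C\delta^{-5}.$$
Since each cell has area $h^2$,
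$$\|H\|_F^2\le C\bar\kappa^2h^6\delta^{-5}.\tag{S.4}$$

Split $\sum H_{kl}$ into four sums according to the parities of $k$ and $l$. By convexity, it suffices to bound $\mathrm E\exp(4n\sum'H_{kl})$ for each such sum. The pieces of $\Theta$ and $\Theta'$ involved are independent. Because the marginals are uniform, $H_{kl}$ has mean zero given either process. Symmetrizing first in $k$ and then in $l$ gives the bound
$$\mathrm E\exp\Big(16n{\sum}'\varepsilon_k\varepsilon_l'H_{kl}\Big),$$
with independent random signs. For a fixed matrix $B$ with $\|B\|\le1/2$, two applications of $\cosh x\le e^{x^2/2}$ give
$$\mathrm E\exp(\varepsilon^TB\varepsilon')\le\det(I-B^TB)^{-1/2}\le\exp(\|B\|_F^2).$$
Apply this conditionally on $(\Theta,\Theta')$, and use (S.3) and (S.4). The infinite sums are handled by bounded convergence. $\square$

### S3. Proof of Theorem 1

Fix an orthonormal basis $(\psi_j)$, let $\lambda_j=j^{-\alpha_0}$, and put $\Sigma_0=\sum\lambda_j\psi_j\otimes\psi_j$. The bound $cn^{-1/2}$ follows by comparing $N(0,2)$ and $N(0,2+cn^{-1/2})$ errors, with $X\sim N(0,\Sigma_0)$, $\beta=\psi_1$, and $\eta(u)=u$. We prove the bound $ch^{2s}$.

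**Step 1: slopes and covariances.** Let $L=\lfloor\log_2p\rfloor$ and $d=2^{L+1}-1$. For a small constant $\epsilon$ and signs $\omega=(\omega_2,\dots,\omega_d)$, put
$$\vartheta_j=\epsilon hp^{1/5}j^{-7/10},\qquad v_\omega=\sum_{j=2}^d\omega_j\vartheta_j\lambda_j^{-1/2}\psi_j.$$
By (S.2), $\vartheta_j\le\epsilon n^{-1/2}$. The norm $\varrho=\|v_\omega\|$ does not depend on $\omega$. Define the skew-symmetric operator $K_\omega x=\langle\psi_1,x\rangle v_\omega-\langle v_\omega,x\rangle\psi_1$ and the unit vector
$$\beta_\omega=e^{K_\omega}\psi_1=(\cos\varrho)\psi_1+\frac{\sin\varrho}{\varrho}\,v_\omega.$$
Let $X\sim N(0,\Sigma_\omega)$, where $\Sigma_\omega$ is chosen as follows.

* In case (a), take $\Sigma_\omega=\Sigma_0$. Since $h^2=p^{1-\tau}$ and $j\le2p$, we have $\vartheta_j\le C\epsilon j^{-\tau/2}$. Hence $|\langle\beta_\omega,\psi_j\rangle|\le C\epsilon j^{-\alpha_1}$ for $j\ge2$.
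* In case (b), take $\Sigma_\omega=e^{K_\omega}\Sigma_0e^{-K_\omega}$. Its eigenvalues are the $\lambda_j$, and its first eigenfunction is $\beta_\omega$. Since $h^2=p^{1-2\alpha_0}/N$, we have $\vartheta_j\le C\epsilon\lambda_jN^{-1/2}$.

In both cases, $\varrho\le C\epsilon\le1/2$ and (C1) and (C2) hold, provided $\epsilon$ is small.

The coordinates $\langle X,\psi_j\rangle$, $j>d$, are independent of everything else and have a fixed law, so we discard them. Let $\xi=(\lambda_j^{-1/2}\langle X,\psi_j\rangle)_{j\le d}$. Then $U=u_\omega^T\xi$, where
$$u_\omega=\Big(\cos\varrho,\ \frac{\sin\varrho}\varrho\,\omega_2\vartheta_2,\ \dots,\ \frac{\sin\varrho}\varrho\,\omega_d\vartheta_d\Big)^T,\qquad\|u_\omega\|\le1.$$
The covariance of $\xi$ is $G_\omega G_\omega^T$, with $G_\omega=I$ in case (a). In case (b), $G_\omega=e^{B_\omega}$, where $B_\omega$ is the matrix of $\Sigma_0^{-1/2}K_\omega\Sigma_0^{1/2}$. Its nonzero entries are $\omega_j\vartheta_j/\lambda_j$ and $-\omega_j\vartheta_j$, all bounded by $C\epsilon N^{-1/2}$.

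Write $|\omega-\omega'|$ for the Hamming distance. In both cases,
$$\max_\omega\|G_\omega-I\|\to0,\qquad\|G_\omega-G_{\omega'}\|_F^2\le C\epsilon^2|\omega-\omega'|/N.\tag{S.5}$$

**Step 2: a more informative experiment.** Let $Y'=U+e'$, with $e'\sim N(0,1)$ independent of $X$. The vector $(\xi,Y')$ is centered normal with covariance
$$\Gamma_\omega=T_\omega T_\omega^T,\qquad T_\omega=\begin{pmatrix}I&0\\u_\omega^T&1\end{pmatrix}\begin{pmatrix}G_\omega&0\\0&1\end{pmatrix}.$$
The first factor and its inverse have norm at most $2$. Thus, for large $n$, the spectrum of $\Gamma_\omega$ lies in $[1/5,5]$. By (S.5) and $\vartheta_j\le\epsilon n^{-1/2}$,
$$\|\Gamma_\omega-\Gamma_{\omega'}\|_F^2\le C\epsilon^2|\omega-\omega'|/n.\tag{S.6}$$
We can therefore generate
$$(\xi_i,Y_i')=V_i+(W_i,0),\qquad W_i\sim N(0,I_d/10),$$
where $V_i$ is an independent centered normal vector whose covariance has spectrum in $[1/10,5]$.

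Draw $\omega$ uniformly, and let $\mathcal V$ consist of $V_1,\dots,V_n$ and the unlabeled curves. The $W_i$ are independent of $(\omega,\mathcal V)$. In case (a), the unlabeled curves have a fixed law and can be omitted.

Take $g$ from Lemma 2 with $q=\lceil1/s\rceil$, and an independent process $\Theta$. Put $a=\epsilon_1h^s$, where $\epsilon_1$ is chosen after $\epsilon$. Let $\varphi$ be the standard normal density, and let $\bar\varphi(y)=\int_{\mathbb T}\varphi(y-ag(\theta))\,d\theta$. We reveal $\mathcal V$, the $W_i$, and variables $Y_i''$ with one of three laws:

* under $\mathbb P_1$, $Y_i''=ag(\Theta(U_i/h))+e_i''$, with independent $e_i''\sim N(0,1)$;
* under $\mathbb P_0$, the $Y_i''$ are independent $N(0,1+a^2)$ variables, independent of the rest;
* under $\mathbb P_*$, they are independent with density $\bar\varphi$, and independent of the rest.

The original data, with $Y_i=Y_i'+Y_i''$, are a function of what is revealed. Under $\mathbb P_0$, they follow a mixture of models with $\eta(u)=u$ and $N(0,2+a^2)$ errors. Under $\mathbb P_1$, they follow a mixture of models with
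$$\eta(u)=u+ag(\Theta(u/h))$$
and $N(0,2)$ errors. The perturbation is bounded by $Ca$, and its increments are at most $Ca\min(1,|u-v|/h)\le C\epsilon_1|u-v|^s$. For small $\epsilon_1$, all these models belong to the restricted class in the theorem. It suffices to show that $\mathbb P_0$ and $\mathbb P_1$ are within $1/5$ in total variation.

**Step 3: comparison of $\mathbb P_0$ and $\mathbb P_*$.** Let $\varphi_a$ be the $N(0,1+a^2)$ density. Let $m_j$ and $m_j'$ be the moments of $g$ and of $N(0,1)$. We have $\varphi\le2\varphi_a$, $|m_j|\le\|g\|_\infty^j$, and $m_j'^2\le j!$. Expanding in Hermite polynomials,
$$\int\frac{(\bar\varphi-\varphi_a)^2}{\varphi_a}\le2\sum_{j>q}\frac{a^{2j}(m_j-m_j')^2}{j!}\le Ca^{2q+2}=o(1/n),$$
because $a\le n^{-s/2}$. Hence the total variation distance between $\mathbb P_0$ and $\mathbb P_*$ tends to zero.

**Step 4: the second moment.** Define
$$\kappa(\theta,\theta')=\int\frac{\varphi(y-ag(\theta))\,\varphi(y-ag(\theta'))}{\bar\varphi(y)}\,dy-1.$$
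This kernel is nonnegative definite and integrates to zero in each argument. By convexity of the chi-square divergence, $\kappa(\theta,\theta)\le\exp(4a^2\|g\|_\infty^2)-1$. Thus $|\kappa|\le Ca^2$.

The law of $(\mathcal V,W_1,\dots,W_n)$ is the same under $\mathbb P_1$ and $\mathbb P_*$. The conditional law of $\omega$ given these variables depends only on $\mathcal V$. Let $\omega,\omega'$ be independent draws from this conditional law. Squaring the likelihood ratio and integrating out the independent pairs $(W_i,Y_i'')$ gives
$$1+\chi^2(\mathbb P_1,\mathbb P_*)=\mathrm E\prod_{i\le n}\Big[1+\int\kappa\big(\Theta(u/h),\Theta'(v/h)\big)\,\mu_i(du,dv)\Big].$$
Here $\mu_i$ is the law of $(u_\omega^T\xi_i,u_{\omega'}^T\xi_i)$ given $(\mathcal V,\omega,\omega')$. It has the form in Lemma 3, with $w=\|u_\omega+u_{\omega'}\|$ and $\delta=\|u_\omega-u_{\omega'}\|$.

Each factor is nonnegative, and $na^2h\le(ph)^{1/2}\to0$. By $1+x\le e^x$ and Lemma 3,
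$$1+\chi^2(\mathbb P_1,\mathbb P_*)\le\mathrm E\exp(C\epsilon_1^4Z),\qquad Z=p\min(1,h^5/\delta^5).\tag{S.7}$$

**Step 5: the two draws are rarely close.** We may regard $\omega$ as the vector that generated $\mathcal V$, and $\omega'$ as a randomized function of $\mathcal V$. For $1\le l\le L$, let $I_l=\{2^l,\dots,2^{l+1}-1\}$. Let $E_l$ be the event that $\omega$ and $\omega'$ differ in fewer than $2^l/4$ coordinates of $I_l$.

Define another law $\mathbb Q$ of $(\omega,\mathcal V,\omega')$ as follows. Replace the coordinates of $\omega$ in $I_l$ by $+1$ when generating $\mathcal V$, and generate $\omega'$ from $\mathcal V$ by the same rule as before. Under $\mathbb Q$, these coordinates of $\omega$ are independent of $\omega'$. Hoeffding's inequality gives $\mathbb Q(E_l)\le e^{-2^l/8}$.

For centered normal laws, if $D=\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}-I$ has norm at most $1/2$, then
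$$1+\chi^2\big(N(0,\Gamma),N(0,\Gamma')\big)=\det(I-D^2)^{-1/2}\le e^{\|D\|_F^2}.$$
Apply this to each $V_i$ using (S.6), and to each unlabeled curve using (S.5). The norm condition holds because $p/n\to0$. We obtain $\mathrm E_{\mathbb Q}(d\mathrm P/d\mathbb Q)^2\le\exp(C\epsilon^22^l)$. Fixing $\epsilon$ small, the Cauchy–Schwarz inequality yields
$$\mathrm P(E_l)\le e^{-2^l/32}.$$

If $E_l$ fails, then $\delta^2\ge c\epsilon^2h^2(p/2^l)^{2/5}$, and so $Z\le C\epsilon^{-5}2^l$. Let $l^*$ be the first $l$ for which $E_l$ fails, with $l^*=L+1$ if there is none. Since $Z\le p\le2^{L+1}$, we always have $Z\le C\epsilon^{-5}2^{l^*}$. Moreover,
$$\mathrm E\exp(2^{l^*}/128)\le e^{1/64}+\sum_{l\ge1}e^{2^l/64-2^l/32}\le C.$$
By Jensen's inequality, the right side of (S.7) is at most $1+1/25$ when $\epsilon_1$ is small enough.

The total variation distance between $\mathbb P_1$ and $\mathbb P_0$ is then at most $1/10+o(1)$. Their error variances differ by $a^2$. Every estimator therefore errs by at least $a^2/2$ with probability at least $2/5$ under one of the mixtures, and hence under one of its components. $\square$

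### S4. Proof of Lemma 1

By (C1),
$$\sum_j\frac{\lambda_j}{\lambda_j+t}\le\sum_j\log(1+\lambda_j/t)\le Cp.\tag{S.8}$$
The ellipsoid (2.3) contains the unit ball. A volume comparison and Hadamard's inequality give
$$|\mathcal B|\le3^{\hat d}\prod_{j\le\hat d}q_j^{A+1/2}\le\det(I+\hat\Sigma/t)^{A+3}\le\prod_j\big(1+\langle\phi_j,\hat\Sigma\phi_j\rangle/t\big)^{A+3}.$$
Jensen's inequality and (S.8) now give $\mathrm E\log|\mathcal B|\le Cp$.

Next, let $Z_1,\dots,Z_m$ be either the training differences $(X-X')/\sqrt2$ or the curves $X_i-\mu$, $i\le n$. We claim that, with probability tending to one,
$$\tfrac12(\Sigma+t)\le\frac1m\sum_iZ_i\otimes Z_i+t\le\tfrac32(\Sigma+t).\tag{S.9}$$
Put $\tilde Z_i=(\Sigma+t)^{-1/2}Z_i$. Minkowski's inequality and (S.8) give $\mathrm E\|\tilde Z_i\|^{2r}\le C(r)p^r$ for every $r$. Since $p\le Cm^{1-c}$, truncation at $\|\tilde Z_i\|^2\le T=m^{1-c/2}$ changes no observation with probability tending to one. It changes the second moment operator by $o(1)$.

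We use Theorem 7.7.1 of Tropp (2015). It states that independent centered symmetric matrices with $\|F_i\|\le b$ and $\sum\mathrm EF_i^2\le D$ satisfy
$$\mathrm P\Big(\Big\|\sum_i F_i\Big\|>x\Big)\le\frac{8\,\mathrm{tr}D}{\|D\|}\exp\Big(-\frac{x^2/2}{\|D\|+bx/3}\Big),\qquad x\ge\|D\|^{1/2}+b/3.$$
It extends to our operators by finite-rank approximation. Apply it to the centered, truncated terms $\tilde Z_i\otimes\tilde Z_i/m$, with $b=T/m$, $D=(T/m)\Sigma(\Sigma+t)^{-1}$, and $x=1/4$. The bound is $Cp\exp(-cm/T)\to0$, which proves (S.9).

Let $R=t(\Sigma+t)^{-1}$ and $\hat R=t(\hat\Sigma+t)^{-1}$. Splitting the sum over $j$ at $p$ gives $t\|R^A\beta\|^2\le Cp^{1-\tau}$. As in the analysis of ridge estimators (Caponnetto and De Vito (2007)), the resolvent identity gives
$$\hat R^A-R^A=\sum_{l=1}^A\hat R^{A-l}(\hat\Sigma+t)^{-1}(\Sigma-\hat\Sigma)R^l.$$
On the event (S.9), therefore,
$$t^{1/2}\|(\hat R^A-R^A)\beta\|\le\sqrt2\sum_{l=1}^A\|(\Sigma+t)^{-1/2}(\hat\Sigma-\Sigma)R^l\beta\|.\tag{S.10}$$
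For $l\ge1$, the condition $\alpha_1>\alpha_0/2+1$ gives
$$\big(\mathrm E\langle Z_1,R^l\beta\rangle^4\big)^{1/4}\le Ct\sum_j|b_j|\lambda_j^{-1/2}\le Ct.$$
Each norm on the right of (S.10) thus has mean square at most
$$CN^{-1}\,\mathrm E\big\{\|\tilde Z_1\|^2\langle Z_1,R^l\beta\rangle^2\big\}\le Cpt^2/N=Cp^{1-2\alpha_0}/N.$$
By (S.1), $K=\max(1,t^{1/2}\|\hat R^A\beta\|/h)=O_p(1)$.

The coordinates $y_j=(\hat\lambda_j+t)^{1/2}\langle\beta,\hat\phi_j\rangle/(Kh)$ satisfy $\sum_jy_j^2/q_j^{2A+1}\le1$. Those with $j>\hat d$ have squared norm at most $2^{2A+1}$. The first $\hat d$ lie in (2.3), and so are within distance one of the chosen subset. Let $v\in\mathcal B$ be the corresponding candidate, and put $\tilde\beta=Kv$. Then
$$\langle\tilde\beta-\beta,(\hat\Sigma+t)(\tilde\beta-\beta)\rangle\le CK^2h^2.$$
The two versions of (S.9) complete the proof. $\square$

### S5. Proof of Theorem 2

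Write $S(v)=\mathbf Y^TQ_v\mathbf Y$, where $J(k-1)Q_v$ is an orthogonal projection of rank $J(k-1)$. Let $\boldsymbol\eta=(\eta(U_i))_i$ and $\Delta(v)=\boldsymbol\eta^TQ_v\boldsymbol\eta\ge0$.

**Step 1: the noise.** Condition on all curves, and put $x=\log|\mathcal B|+p=O_p(p)$. For a fixed matrix $Q$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives, with probability at least $1-2e^{-x}$,
$$|\mathbf e^TQ\mathbf e-\sigma^2\mathrm{tr}\,Q|\le C(\|Q\|_F\sqrt x+\|Q\|x).\tag{S.11}$$

In the dense case, put $\sigma_n^2=(Jk)^{-1}\sum_{i\le Jk}e_i^2$. This is the diagonal part of $\mathbf e^TQ_v\mathbf e$ for every $v$. Apply (S.11) to the off-diagonal part of $Q_v$, which has squared Frobenius norm $1/\{Jk(k-1)\}$ and operator norm $1/(Jk)$. In the sparse case, put $\sigma_n^2=\sigma^2$ and apply (S.11) to $Q_v$ itself.

With the same probability, the sub-Gaussian tail bound gives
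$$2|\boldsymbol\eta^TQ_v\mathbf e|\le C\{x\Delta(v)/(Jk)\}^{1/2}\le\Delta(v)/2+Cx/(Jk).$$
Take a union bound. With probability tending to one, for all $v\in\mathcal B$,
$$\tfrac12\Delta(v)-\varepsilon_n\le S(v)-\sigma_n^2\le\tfrac32\Delta(v)+\varepsilon_n,\qquad\varepsilon_n=C\Big(\sqrt{\frac x{Jk^2}}+\frac x{Jk}\Big).\tag{S.12}$$
In both cases, $Jk^2\asymp n^2h=ph^{-4s}$. The ratio $p/(Jk)$ has order $h^{2s}(ph)^{1/2}$ in the dense case and $h^{4s}$ in the sparse case. Hence $\varepsilon_n=O_p(h^{2s})$.

The groups do not change when a candidate is multiplied by a positive number. It remains to show that $\Delta(\tilde\beta)=O_p(h^{2s})$. Write $\tilde U_i=\langle X_i-\mu,\tilde\beta\rangle$ and $\zeta_i=|\tilde U_i-U_i|$. The quantity $\Delta(\tilde\beta)$ is the average of $\{\eta(U_i)-\eta(U_j)\}^2/2$ over pairs $i\ne j$ in a common group.

**Step 2: the dense case.** Let $F(u)=u/(1+|u|)$. This function is increasing and $1$-Lipschitz, and $|u-v|\le(1+|u|+|v|)^2|F(u)-F(v)|$. By (C3),
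$$\{\eta(U_i)-\eta(U_j)\}^2\le C(1+|U_i|+|U_j|)^3\big\{|F(\tilde U_i)-F(\tilde U_j)|+\zeta_i+\zeta_j\big\}^{2s}.$$
The groups are consecutive and $|F|\le1$. By Lemma 1, the expression in the last braces has average at most $2/J+O_p(h)=O_p(h)$. Also $\mathrm E|U|^{18}\le C$ and $3/(1-2s)\le18$. Hölder's inequality, with exponents $1/(1-2s)$ and $1/(2s)$, gives $\Delta(\tilde\beta)=O_p(h^{2s})$.

**Step 3: the sparse case.** Condition on the training curves. The pairs $(U_i,\tilde U_i)$, $i\le m=\lfloor n/2\rfloor$, are then independent and identically distributed. By Lemma 1, we may assume $\mathrm E\zeta_1^2\le K^2h^2$ for a large fixed $K$, on which the constants in this step may depend.

We first show that there are enough close pairs. An interval of fixed length contains $\tilde U_1$ with probability at least $1/2$. Divide it into $B=\lceil1/h\rceil$ equal bins. Let $T$ be the number of points in the interval minus the number of occupied bins.

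A bin of probability $z$ contributes $mz-1+(1-z)^m$ to $\mathrm ET$. This is convex and increasing in $z$, and is at least $\binom m2z^2-\binom m3z^3$. Since $m/B\le1/2$, Jensen's inequality gives
$$\mathrm ET\ge\frac{m^2}{12B}=\{1+o(1)\}\frac{n^2h}{48}\to\infty.$$
Deleting a point lowers $T$ by one if it shares a bin, and otherwise leaves $T$ unchanged. At most $2T$ points share a bin, so the Efron–Stein inequality gives $\mathrm{Var}\,T\le2\mathrm ET$. The bins contain at least $T/2$ disjoint pairs, and $T/2\ge J$ with probability tending to one. On that event, every chosen pair has $|\tilde U_i-\tilde U_j|\le Ch$.

Put $\rho_i=Ch+2\zeta_i$. If $|\tilde U_1-\tilde U_2|\le Ch$, then $|U_1-U_2|\le\max(\rho_1,\rho_2)$. The variable $U_2$ is independent of $(U_1,\rho_1)$ and has a bounded density. By symmetry and $1+2s\le2$,
$$\mathrm E\big[\{\eta(U_1)-\eta(U_2)\}^2\,1\{|\tilde U_1-\tilde U_2|\le Ch\}\big]\le C\,\mathrm E(\rho_1^{1+2s}+\rho_1^2)\le Ch^{1+2s}.$$
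Summing over all pairs and dividing by $J\asymp n^2h$ gives $\Delta(\tilde\beta)=O_p(h^{2s})$.

**Step 4: conclusion.** Let $\hat v$ minimize $S$. By (S.12) and Steps 2 and 3,
$$|\hat\sigma^2-\sigma_n^2|+\Delta(\hat v)=O_p(h^{2s}).\tag{S.13}$$
Since $\sigma_n^2-\sigma^2=O_p(n^{-1/2})$, the theorem follows. $\square$

### S6. Proof of Theorem 3

The hypothesis says that $p/(nh)=nh^{4s}\to0$. For large $n$, we are therefore in the dense case, with $k\ge p$. Also $Jk/n\to1$, because $h\to0$. By (S.13) and the central limit theorem, $\sqrt n(\hat\sigma^2-\sigma^2)$ converges in law to $N(0,\mathrm{Var}(e^2))$.

Let $\Pi$ average within the groups formed by $\hat v$, so that $\hat{\mathbf e}-\mathbf e=(I-\Pi)\boldsymbol\eta-\Pi\mathbf e$. By (S.13), $\|(I-\Pi)\boldsymbol\eta\|^2=O_p(nh^{2s})$. By (S.11) and a union bound over $\mathcal B$, $\|\Pi\mathbf e\|^2=O_p(J+p)$. Each squared coordinate of $\Pi\mathbf e$ is at most $\max_ie_i^2=O_p(\log n)$. Hence, by (S.2),
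$$\frac1n\sum_{i\le Jk}(\hat e_i-e_i)^4=O_p\Big(nh^{4s}+\Big(\frac1k+\frac pn\Big)\log n\Big)=o_p(1).$$
Thus $\hat w\to\mathrm{Var}(e^2)$ in probability, and Slutsky's lemma applies. $\square$

### S7. Proof of Corollary 1

We have $h_1^{2s}=O(n^{-1/2})$ exactly when $s\ge1/4+1/\{2(\tau-1)\}$. For $N\asymp n^\nu$, we have $h_0^{2s}=O(n^{-1/2})$ exactly when $s\ge s_\nu=(2\alpha_0+1)/\{4(2\alpha_0-1+\nu)\}$. Strict inequalities give $o(n^{-1/2})$. Parts (i) and (ii) now follow from Theorems 1 and 2.

For (iii), note that $s_\nu>1/4$ and that the submodel lies in $\mathcal P$ for every $\alpha_1$. Given $s>1/4$, choose $\alpha_1$ so large that $h_1^{2s}=o(n^{-1/2})$. If $s\ge s_\nu$, Theorem 2 gives the rate $n^{-1/2}$, and the parametric bound in Section S3 matches it. If $s<s_\nu$, then $h_0>h_1$ for large $n$, and Theorem 1(b) excludes this rate. The case $s\le1/4$ follows because the classes are nested. $\square$
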